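# Beyond two objectives: how many solutions must a stable Kalai-Smorodinsky rule return?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bi-objective combinatorial optimization, the Kalai-Smorodinsky (KS) criterion always selects one or two points of the Pareto front [11]. It is also stable: if the points of the front are moved slightly, no new point becomes selected. We ask whether some criterion that depends only on the front keeps all three properties (existence, a bounded number of solutions, stability) with $k\ge3$ objectives. None does, and we determine how many solutions are needed for problems with $n$ binary variables and affine objectives.

(i) Some stable rule returns at most $(k-2)n+1$ solutions. For $n\ge 2k$, every stable rule sometimes returns more than $(k-2)n/8$. For $k=3$ the optimum is $(1+o(1))n$, and it is exactly $n+1$ when $n+1$ is a prime power. (ii) A stable rule that selects only KS solutions must sometimes return at least $2^{n-k-1}$ of them. (iii) If the KS value may be missed by $\varepsilon$, where $0<\varepsilon<1/(24n)$, the optimum is $kn-O(k^2\log n)$. Statements (ii) and (iii) concern fronts on which no objective is constant.

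**Keywords:** Multi-objective combinatorial optimization, Kalai-Smorodinsky solution, Stability, Configuration spaces

## 1 Introduction

The Pareto front of a multi-objective combinatorial optimization (MOCO) problem can be exponentially large, so a decision-maker needs a criterion that extracts a short recommendation from it. The Kalai-Smorodinsky (KS) solution [7], extended to finite sets in [10], is one such criterion. It rescales each objective between its best and worst values on the front and minimizes the largest rescaled value. Nguyen, Nguyen and Nguyen [11] adapted it to bi-objective problems and proved that it selects at least one and at most two points. They offer this guarantee as its advantage over Nash fairness, and leave the structure of the three-objective case for future work.

A bound on the number of solutions means little by itself, since ties can always be broken. The bound of [11] is valuable because it survives noise: every front close to a given one has its KS solutions among the same two candidates. We call this property *stability*, and ask:

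> With three or more objectives, does the KS rule, or any other rule, give a stable recommendation of bounded size? If not, how large must the recommendation be?

As in [11], solutions are identified with their objective vectors, so a rule sees only the front. Table 1 summarizes the answer.

**Table 1:** Least possible worst-case number of solutions of a stable rule on problems with $n$ binary variables. The last two rows concern fronts on which no objective is constant.

| The rule may select | $k=2$ | $k=3$ | $k\ge 3$ |
|---|---|---|---|
| any efficient point | $1$ | $(1+o(1))n$ | $\Theta(kn)$ for $n\ge2k$ |
| points within $\varepsilon$ of the KS value, $0<\varepsilon<\frac1{24n}$ | $\le2$ [11] | $3n-O(\log n)$ | $kn-O(k^2\log n)$ |
| KS solutions only | $\le 2$ [11] | $\ge2^{n-4}$ | $\ge2^{n-k-1}$ |

The closest earlier work is topological. Smale [12] and Vassiliev [13] studied the obstruction to choosing among points of the plane continuously, in connection with root finding; see [14] for recent progress on ordering all points of a configuration. Karasev, Hubard and Aronov [8] and Blagojević and Ziegler [2] proved a Borsuk-Ulam theorem for configurations whose size is a prime power. Avvakumov and Kudrya [1, Theorem 2.2] apply it to closed preferences. Our lower bound for $k=3$ is a translation of that theorem, and we claim no new topology for it.

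These results measure complexity by the number of points, which for a 0-1 problem can be $2^n$. Moreover, representing $m$ arbitrary points takes $m-1$ variables, so a direct translation never forces more than $n+1$ solutions, whatever $k$ is. We need both an upper bound in terms of $n$ and a construction in which one variable forces several solutions.

A second related notion is list replicability in learning theory [5, 6], where one bounds the number of outputs that an algorithm can produce under sampling noise. Our use of the Knaster-Kuratowski-Mazurkiewicz (KKM) lemma follows the fixed-point arguments of that literature. Within multi-objective optimization, Boehmer and Wittmann [4] study axioms and algorithms for choosing a prescribed number of efficient solutions. To our knowledge, the number of solutions that stability forces has not been studied.

This paper makes three contributions. (i) We construct a stable rule with at most $(k-2)n+1$ solutions, a bound that is independent of $n$ exactly when $k=2$. (ii) We prove a lower bound of the same order for $k\ge3$ and $n\ge2k$, already on spanning tree problems in multigraphs. When $k-2$ is $1$ or a prime power, the two bounds differ by at most $(k-3)^2$ for infinitely many $n$. (iii) We show that an arbitrarily small perturbation of the KS score lowers the number of solutions from exponential to at most $k(n-1)+1$. For small perturbations this is optimal up to $O(k^2\log n)$.

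Section 2 defines stable rules and examines the exact KS rule. Section 3 treats arbitrary rules, Section 4 treats rules close to KS, and Section 5 concludes.

## 2 Stable selection rules for MOCO

### 2.1 Preliminaries

All $k\ge2$ objectives are minimized. A *front* is a finite nonempty set $Y\subset\mathbb R^k$ in which no point dominates another. We consider problems
$$\min_{x\in\mathcal X} f(x),\qquad f(x)=c_0+\sum_{t=1}^n x_tc_t,\qquad \emptyset\ne\mathcal X\subseteq\{0,1\}^n,\quad c_t\in\mathbb R^k,$$
and call their Pareto fronts *$n$-fronts*. Dominated and repeated solutions can be deleted from $\mathcal X$. Hence a front $Y$ is an $n$-front if and only if it has a *representation*: a pair $(\mathcal X,f)$ as above in which $f$ maps $\mathcal X$ bijectively onto $Y$.

Let $\mathcal Y_m$ be the space of fronts with $m$ points, with the metric
$$d(Y,Y')=\min_\pi\max_{y\in Y}\|y-\pi(y)\|_\infty ,$$
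where $\pi$ ranges over the bijections $Y\to Y'$. Let $\operatorname{sep}(Y)$ be the least $\ell_\infty$-distance between two points of $Y$, with value $\infty$ if $m=1$. If $d(Y,Y')<\operatorname{sep}(Y)/2$, each $y\in Y$ has exactly one point of $Y'$ at distance less than $\operatorname{sep}(Y)/2$. We call it the *copy* of $y$ in $Y'$.

### 2.2 Definition of stable rules and KS solution(s)

**Definition 1 (Stable rule).** A *rule* $\Phi$ assigns to each front $Y$ a nonempty subset $\Phi(Y)\subseteq Y$. It is *stable* if, for every $m$, the conditions $Y_\nu\to Y$ in $\mathcal Y_m$, $y_\nu\in\Phi(Y_\nu)$ and $y_\nu\to y$ imply $y\in\Phi(Y)$. We write $N_k(n)$ for the least $N$ such that some stable rule returns at most $N$ points on every $n$-front.

Equivalently, on all fronts sufficiently close to $Y$, a stable rule selects only copies of points of $\Phi(Y)$. Any rule that minimizes a score depending continuously on $(Y,y)$ is stable. Every rule also has a smallest stable enlargement, obtained by closing its graph. Thus $N_k(n)$ also measures how many different answers arbitrarily small noise can extract from the best single-valued rule.

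A front is *nondegenerate* if no objective is constant on it. Its Utopia and Nadir points are given by $y^U_l=\min_{y\in Y}y_l$ and $y^N_l=\max_{y\in Y}y_l$. For a nondegenerate front, put
$$\rho_l(y)=\frac{y_l-y^U_l}{y^N_l-y^U_l},\qquad \kappa(y)=\max_{1\le l\le k}\rho_l(y).$$

**Definition 2 ($\varepsilon$-KS rule).** The *KS solutions* of a nondegenerate front $Y$ are the minimizers of $\kappa$ on $Y$. For $\varepsilon\ge0$, an *$\varepsilon$-KS rule* is a rule on nondegenerate fronts that selects only points with $\kappa(y)\le\min_Y\kappa+\varepsilon$. Stability is required within the nondegenerate fronts.

The score $\kappa$ is continuous, so the KS rule is stable. For $k=2$ it is the rule of [11, Definition 5], and it returns at most two points by [11, Theorem 1].

### 2.3 The exact KS rule with three or more objectives

Let $k\ge3$. Write $e_l$ for the unit vectors and $\mathbf 1$ for the all-ones vector. For each $l$, fix two distinct indices $l',l''$ different from $l$, and set
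$$\alpha_l=\mathbf 1-e_l,\qquad \tau_l=\tfrac13(\mathbf 1+e_l),\qquad v_l=e_{l'}-e_{l''}.$$
Adding the *anchors* $\alpha_1,\dots,\alpha_k$ to a front contained in $(0,1)^k$ gives a front with Utopia point $0$ and Nadir point $\mathbf 1$. On this front $\rho(y)=y$, and each anchor has score $1$.

The next proposition shows that no way of breaking ties among KS solutions restores the bi-objective bound.

**Proposition 1.** *For $k\ge3$ and $n\ge k+1$, there is a nondegenerate $n$-front on which every stable $0$-KS rule returns $2^{n-k-1}$ points.*

*Proof.* Let $\delta=2^{-n}/12$. Take the anchors and the points $\tau_1+i\delta v_1$ for $0\le i<2^{n-k-1}$. This is an $n$-front: use one variable for each anchor, one for $\tau_1$, and $n-k-1$ for the binary digits of $i$.

Every non-anchor point has score $2/3$, attained only in its first coordinate. Lowering that coordinate slightly for one such point makes it the unique KS solution. By stability, each of these points is selected on the original front. □

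## 3 The number of solutions of an arbitrary stable rule

### 3.1 Upper bound

Let $\operatorname{lex}(Y)$ be the lexicographically smallest point of $Y$. We split the $n$-fronts into few classes on which $\operatorname{lex}$ is continuous, and then glue the resulting choices. Lexicographic stratifications are classical for configuration spaces [13, 2]. Here the classes are indexed by a rank computed in the decision space, so their number does not depend on the size of the front.

For a representation $(\mathcal X,f)$ and $l\le k-2$, let
$$V_l(\mathcal X,f)=\operatorname{span}\{x-x' : x,x'\in\mathcal X,\ f_l(x)=f_l(x')\}\subseteq\mathbb R^n .$$
For an $n$-front $Y$, let $r(Y)$ be the maximum of $\sum_{l\le k-2}\dim V_l(\mathcal X,f)$ over all its representations. Then $0\le r(Y)\le(k-2)n$. Fix $m$, let $\mathcal A\subseteq\mathcal Y_m$ be the set of $n$-fronts with $m$ points, and let $\mathcal A_r=\{Y\in\mathcal A:r(Y)=r\}$.

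**Lemma 1.** *The set $\mathcal A$ is closed in $\mathcal Y_m$, and $\operatorname{lex}$ is continuous on each $\mathcal A_r$.*

*Proof.* Let $Y_\nu\in\mathcal A$ converge to $Y\in\mathcal Y_m$, and choose representations $(\mathcal X_\nu,f^\nu)$ attaining $r(Y_\nu)$. After passing to a subsequence, we may assume that:

- $\mathcal X_\nu=\mathcal X$ is fixed;
- for each $l\le k-2$, the weak order that $f^\nu_l$ induces on $\mathcal X$ is fixed;
- $f^\nu(x)$ converges for each $x\in\mathcal X$.

Restrictions of affine maps form a linear subspace of $(\mathbb R^k)^{\mathcal X}$, so the limit is the restriction of an affine map $f$. It maps $\mathcal X$ bijectively onto $Y$. Hence $Y\in\mathcal A$.

Suppose now that $Y$ and all $Y_\nu$ lie in $\mathcal A_r$. Equalities pass to the limit, so $V_l(\mathcal X,f^\nu)\subseteq V_l(\mathcal X,f)$ for every $l\le k-2$. Assume that $f_l^\nu(x)<f_l^\nu(x')$ but $f_l(x)=f_l(x')$ for some $l\le k-2$. The linear part of $f^\nu_l$ vanishes on $V_l(\mathcal X,f^\nu)$ and not on $x-x'$. The inclusion is then strict, which gives $r(Y)>r$, a contradiction. Thus $f_l$ and $f_l^\nu$ induce the same weak order for each $l\le k-2$.

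Two distinct points of $Y$ that agree in the first $k-2$ coordinates differ in coordinate $k-1$, since otherwise one would dominate the other. Hence $f^\nu$ and $f$ induce the same lexicographic order on $\mathcal X$ for large $\nu$, and $\operatorname{lex}(Y_\nu)\to\operatorname{lex}(Y)$ along the subsequence. Every subsequence of the original sequence has such a further subsequence, so $\operatorname{lex}$ is continuous on $\mathcal A_r$. □

A *selection* on $\mathcal S\subseteq\mathcal Y_m$ is a map $s$ with $s(Y)\in Y$ for all $Y\in\mathcal S$. The following extension property is standard, and we include its proof.

**Lemma 2.** *A continuous selection $s$ on any $\mathcal S\subseteq\mathcal Y_m$ extends continuously to a selection on an open set containing $\mathcal S$.*

*Proof.* For $Y\in\mathcal S$, choose $0<t_Y<\operatorname{sep}(Y)/6$ such that $s(Y')$ is the copy of $s(Y)$ whenever $Y'\in\mathcal S$ and $d(Y,Y')<2t_Y$. On the open ball $B_Y$ of radius $t_Y$ around $Y$, let $s_Y$ select the copy of $s(Y)$. This map is continuous.

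Let $Y''\in B_Y\cap B_{Y'}$ with $t_{Y'}\le t_Y$. Then $d(Y,Y')<2t_Y$, and therefore
$$\|s_{Y'}(Y'')-s(Y)\|_\infty<t_{Y'}+2t_Y<\operatorname{sep}(Y)/2 .$$
So $s_{Y'}(Y'')$ is the copy of $s(Y)$ in $Y''$, which is $s_Y(Y'')$. The maps $s_Y$ thus agree on overlaps and define the extension. □

**Theorem 1.** *For all $k\ge2$ and $n\ge1$, we have $N_k(n)\le(k-2)n+1$.*

*Proof.* We define the rule on each $\mathcal Y_m$ separately. By Lemmas 1 and 2, for $0\le r\le(k-2)n$ there is a continuous selection $s_r$ on an open set $U_r\supseteq\mathcal A_r$. Together with the open set $U_*=\mathcal Y_m\setminus\mathcal A$, these sets cover $\mathcal Y_m$. A finite open cover of a metric space has a closed shrinking, so there are closed sets $C_r\subseteq U_r$ and $C_*\subseteq U_*$ that still cover $\mathcal Y_m$. Put
$$\Phi(Y)=\begin{cases}Y&\text{if }Y\in C_*,\\ \{s_r(Y):Y\in C_r\}&\text{otherwise.}\end{cases}$$
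The graph of $\Phi$ is the union of $\{(Y,y):Y\in C_*,\,y\in Y\}$ and the graphs of the maps $s_r|_{C_r}$. All these sets are closed, so $\Phi$ is stable. No $n$-front lies in $C_*$, and the bound follows. □

### 3.2 Lower bound

With two objectives, the points of a front are linearly ordered and cannot pass one another. With three, they can exchange places without either one dominating the other. For example, let $y(t)=(\cos t,\sin t,-\cos t-\sin t)$. The front $\{y(t),-y(t)\}$ returns to itself at $t=\pi$ with its points exchanged, so a stable rule must select both at some time. We now force many simultaneous ties in the same way.

Let $\operatorname{Conf}(\mathbb R^d,q)$ be the space of $q$-tuples of distinct points of $\mathbb R^d$. The symmetric group $S_q$ acts freely on it. It also acts on $W_q=\{w\in\mathbb R^q:\sum_i w_i=0\}$. We use the following known result.

**Fact 1** ([2, Theorem 3.13 and Section 4]; see also [8]). *Let $d\ge2$, let $q\ge2$ be a power of a prime $p$, and let $G_q$ be a Sylow $p$-subgroup of $S_q$. The space $B=\operatorname{Conf}(\mathbb R^d,q)/G_q$ has the homotopy type of a finite connected complex of dimension $(d-1)(q-1)$. The vector bundle over $B$ associated with $W_q^{\oplus(d-1)}$ has nonzero Euler class in $H^{(d-1)(q-1)}(B;\mathbb F_p)$.*

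In [2] the computation is made for $S_q$ with twisted coefficients. The Euler cocycle equals $1$ on the single orbit of top cells, and the coboundaries are the multiples of $\gcd_{0<i<q}\binom qi=p$. The class is therefore nonzero modulo $p$. By transfer it remains nonzero for $G_q$, whose index is prime to $p$. Bundles associated with representations of $p$-groups are $\mathbb F_p$-orientable.

For the rest of this subsection, $g\ge1$ and $q\ge2$ are powers of the same prime $p$, with $g=1$ allowed. Let $S_g\times S_q$ act on
$$Z=\operatorname{Conf}(\mathbb R^2,g)\times\operatorname{Conf}(\mathbb R^{g+1},q).$$
The next lemma is a product version of the covering statement used in [1], which corresponds to $g=1$.

**Lemma 3.** *Let closed sets $C_{j,i}$, for $1\le j\le g$ and $1\le i\le q$, cover $Z$. Suppose that $(\sigma,\pi)C_{j,i}=C_{\sigma(j),\pi(i)}$ for all $(\sigma,\pi)\in S_g\times S_q$. Then all $gq$ sets have a common point.*

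*Proof.* The group permutes the sets transitively, so none is empty. The Euclidean distances $\operatorname{dist}(z,C_{j,i})$ define a continuous equivariant map $Z\to\mathbb R^g\otimes\mathbb R^q$. Modulo the constant vectors, its target is
$$V=W_g\oplus(\mathbb R^g\otimes W_q).$$
It suffices to show that the induced map $Z\to V$ has a zero. At such a point all the distances are equal, and one of them vanishes because the sets cover $Z$.

Let $B_1=\operatorname{Conf}(\mathbb R^2,g)/G_g$ and $B_2=\operatorname{Conf}(\mathbb R^{g+1},q)/G_q$. The map $Z\to V$ is a section of the bundle associated with $V$ over $B_1\times B_2$. All cohomology below has coefficients in $\mathbb F_p$. By Fact 1, the classes
$$\omega_1=e(W_g)\in H^{g-1}(B_1),\qquad \omega_2=e(W_q^{\oplus g})\in H^{g(q-1)}(B_2)$$
are nonzero, and $H^a(B_1)=0$ for $a>g-1$. If $g=1$, then $B_1$ is contractible and $\omega_1=1$.

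The bundle associated with $\mathbb R^g\otimes W_q$ restricts on $\{\mathrm{pt}\}\times B_2$ to the one associated with $W_q^{\oplus g}$. By the Künneth formula, its Euler class is $1\times\omega_2$ plus terms of positive degree in $H^*(B_1)$. Multiplication by $\omega_1\times1$ annihilates those terms, since $\omega_1$ has top degree. Hence
$$e(V)=\omega_1\times\omega_2\ne0,$$
and every section has a zero. □

We apply the lemma to the problem of choosing one of $g$ items and one of $q$ items. This is the spanning tree problem on a three-vertex multigraph $H_{g,q}$, with $g$ parallel edges between the first two vertices and $q$ between the last two. It has $gq$ solutions but needs only $g+q-2$ variables.

**Theorem 2.** *Let $k\ge3$, and let $g\le k-2$ and $q\ge2$ be powers of the same prime, with $g=1$ allowed. For every stable rule there is a $(g+q-2)$-front with $gq$ points, all of which are selected. Hence $N_k(n)\ge gq$ for $n\ge g+q-2$.*

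*Proof.* We first normalize configurations. Let $\operatorname{cl}(t)=\max(-1,\min(1,t))$. For $z\in\operatorname{Conf}(\mathbb R^d,m)$ with $m\ge2$, let $\delta(z)$ be the least $\ell_\infty$-distance between its points, and define $\varphi_i(z)\in\mathbb R^d$ by
$$\varphi_i(z)_l=\sum_{a=1}^m\operatorname{cl}\Big(\frac{z_{i,l}-z_{a,l}}{\delta(z)}\Big).$$
For $m=1$, put $\varphi_1=0$. The map $\varphi$ is continuous and equivariant, and
$$\|\varphi_i(z)\|_\infty\le m-1,\qquad\|\varphi_i(z)-\varphi_{i'}(z)\|_\infty\ge2\quad(i\ne i').\tag{1}$$
For the second inequality, exchange $i$ and $i'$ if necessary and choose $l$ with $z_{i,l}-z_{i',l}\ge\delta(z)$. Each term of $\varphi_i(z)_l$ is at least the corresponding term of $\varphi_{i'}(z)_l$. The terms $a=i$ and $a=i'$ are each larger by $1$.

Since $g+1\le k-1$, we may regard $\mathbb R^2$ and $\mathbb R^{g+1}$ as coordinate subspaces of $\mathbb R^{k-1}$. Let $\iota(w)=(w,-\sum_l w_l)\in\mathbb R^k$. For $z=(z',z'')\in Z$, give the edges of $H_{g,q}$ the weight vectors
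$$A_j(z)=\iota\big(q\,\varphi_j(z')\big),\qquad B_i(z)=\iota\big(\varphi_i(z'')\big).$$
The spanning trees have objective vectors $y_{j,i}(z)=A_j(z)+B_i(z)$.

By (1), any two of these vectors differ by at least $2$ in one of the first $k-1$ coordinates. For $j\ne j'$ this uses $2q-2(q-1)=2$. All the vectors have coordinate sum $0$, so none dominates another. They form a front $Y(z)$ with $gq$ points, which depends continuously on $z$. It is a $(g+q-2)$-front: take $c_0=A_1+B_1$ and one variable for each $A_j-A_1$ and each $B_i-B_1$ with $j,i\ge2$.

Let $\Phi$ be stable and put $C_{j,i}=\{z:y_{j,i}(z)\in\Phi(Y(z))\}$. These sets cover $Z$, and stability makes them closed. The group $S_g\times S_q$ only relabels the points of $Y(z)$, so it permutes the sets as required in Lemma 3. At a common point of the sets, the whole front is selected. □

**Remark 1.** Degenerate fronts are not the cause of this bound. Add one free variable with coefficient $\iota(1,\dots,1)$. Each point $y_{j,i}$ is then replaced by two points, the resulting $2gq$ points are distinct, and the front is nondegenerate. Let $C_{j,i}$ be the set where at least one of the two is selected. The same proof shows that a stable rule on nondegenerate fronts returns at least $gq$ points on some $(g+q-1)$-front.

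### 3.3 Consequences

Combining the two theorems gives the first row of Table 1.

**Corollary 1.** *Let $k\ge3$.*

1. *If $n\ge2k$, then $(k-2)n/8<N_k(n)\le(k-2)n+1$.*
2. *If $n+1$ is a prime power, then $N_3(n)=n+1$. In general, $N_3(n)=(1+o(1))n$.*
3. *If $k-2$ is a power of a prime $p$ and $n=p^b+k-4$ with $b\ge1$, then $N_k(n)\ge(k-2)n+1-(k-3)^2$.*

*Proof.* The upper bounds are Theorem 1. For item 1, let $g$ and $q$ be the largest powers of $2$ with $g\le k-2$ and $q\le n-g+1$. Then $g>(k-2)/2$ and $q>n/4$. For item 2, take $g=1$ and let $q$ be the largest prime power not exceeding $n+1$. The prime number theorem gives $q=(1+o(1))n$. For item 3, take $g=k-2$ and $q=p^b$, and note that $gq=(k-2)n+1-(k-3)^2$. □

The objectives in [11] are integer-valued, and integer data admit no arbitrarily small perturbations. The obstruction nevertheless persists with small integers and with no stability assumption.

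**Corollary 2.** *Let $k,g,q$ be as in Theorem 2, and let $\Phi$ be any rule on integer fronts. There are edge weights on $H_{g,q}$ in $\{1,\dots,2k^3q+1\}^k$ with the following property. All $gq$ spanning trees are efficient with distinct objective vectors, and each of them is selected by $\Phi$ after a suitable change of every weight component by at most $1$.*

*Proof.* Use the weights $\lfloor kA_j(z)\rfloor$ and $\lfloor kB_i(z)\rfloor$, rounded componentwise, and add $k^3q+1$ to every component. By (1), the results lie in the stated range.

The difference of two vectors $y_{j,i}(z)$ has a coordinate of absolute value at least $2$. Its coordinates sum to zero, so it also has one of the opposite sign and absolute value at least $2/(k-1)$. After multiplication by $k$, both exceed $2$ in absolute value, while rounding changes them by less than $2$. The trees therefore remain distinct and efficient.

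Let $C_{j,i}$ be the closure of the set of $z$ for which $\Phi$ selects tree $(j,i)$. Lemma 3 gives a common point $z^*$. For $z$ close to $z^*$, each rounded component differs from its value at $z^*$ by at most $1$. The weights at $z^*$ thus have the required property. □

## 4 Stabilizing the KS solution

The rule of Theorem 1 pays no attention to fairness, while the exact KS rule can return exponentially many solutions. This section shows that an arbitrarily small loss in the KS value suffices to reach a linear number.

### 4.1 A perturbed KS rule

For a polynomial $h$ in $k$ variables, let $\Phi_h$ select the minimizers of
$$\kappa_h(y)=\kappa(y)+h(\rho(y)).$$
This score is continuous, so $\Phi_h$ is stable. Like the KS rule, it is invariant under positive affine transformations of the individual objectives. It is an $\varepsilon$-KS rule whenever $|h|\le\varepsilon/2$ on $[0,1]^k$.

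**Theorem 3.** *Let $k\ge2$, $n\ge1$ and $D=k(n-1)+1$. For Lebesgue-almost every polynomial $h$ of degree at most $D$, the rule $\Phi_h$ returns at most $D$ points on every nondegenerate $n$-front. In particular, for every $\varepsilon>0$ there is a stable, affine-invariant $\varepsilon$-KS rule with this bound.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $D$. Call $h\in\mathcal P$ *bad* if some nondegenerate $n$-front has $D+1$ points with the same value of $\kappa_h$. Given such a front and a representation $(\mathcal X,f)$, record the following data:

- the vectors $x^0,\dots,x^D\in\mathcal X$ of these points;
- for each $l$, vectors $u^l\ne w^l$ in $\mathcal X$ that minimize and maximize $f_l$;
- for each $i$, an index $l(i)$ with $\kappa(f(x^i))=\rho_{l(i)}(f(x^i))$.

There are finitely many possible data, so we may fix them. Let $a_l$ be the linear part of $f_l$ divided by $f_l(w^l)-f_l(u^l)$. Then
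$$\rho_l(f(x))=a_l\cdot(x-u^l),\qquad a_l\cdot(w^l-u^l)=1 .$$
Thus $a=(a_1,\dots,a_k)$ lies in an affine space of dimension $k(n-1)=D-1$. The normalized points $z^i(a)=\big(a_l\cdot(x^i-u^l)\big)_{l}$ are affine functions of $a$.

Let $I$ be the set of pairs $(a,h)$ such that $z^0(a),\dots,z^D(a)$ are distinct and $z^i(a)_{l(i)}+h(z^i(a))$ does not depend on $i$. This set is semialgebraic. Polynomials of degree at most $D$ interpolate arbitrary values at $D+1$ distinct points. Hence each nonempty fiber of $I$ over $a$ is an affine subspace of codimension $D$ in $\mathcal P$. By the dimension theory of semialgebraic sets [3],
$$\dim I\le(D-1)+(\dim\mathcal P-D)<\dim\mathcal P .$$
The projection of $I$ to $\mathcal P$ therefore has measure zero, and it contains every bad $h$ with the given data. So almost no $h$ is bad. For the last assertion, choose $h$ that is not bad and satisfies $|h|\le\varepsilon/2$ on $[0,1]^k$. □

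### 4.2 Optimality of the perturbed rule

We use the KKM lemma [9] in the following form. Suppose that closed sets $C_1,\dots,C_N$ cover the simplex $\{\lambda\in\mathbb R^N_{\ge0}:\sum_a\lambda_a=1\}$, and that $\lambda_a>0$ on $C_a$ for every $a$. Then the sets have a common point.

In the construction below, the $k$ coefficients of one variable control the scores of $k$ different solutions independently.

**Theorem 4.** *Let $k\ge3$, let $s=n-k\lceil\log_2n\rceil-2k$ be positive, and let $0\le\varepsilon<1/(24n)$. Every stable $\varepsilon$-KS rule returns at least $ks$ points on some nondegenerate $n$-front.*

*Proof.* Put $\delta=1/(12n)$ and $\eta=\delta/2$, so that $\varepsilon<\eta$. For $u_1,\dots,u_s\in[0,\eta]^k$, let $Y(u)$ consist of the anchors of Section 2.3 and the points
$$y^{l,i}=\tau_l+i\delta v_l+u_i,\qquad 1\le l\le k,\quad 1\le i\le s .$$
These vectors can be represented with $n$ variables. Use one variable for each $u_i$. For each $l$, use one for $\alpha_l$, one for $\tau_l$, and $\lceil\log_2n\rceil$ for the binary digits of $i$ in the term $i\delta v_l$.

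Coordinate $l$ of $y^{l,i}$ equals $2/3+u_{i,l}<1$, and its other coordinates lie in $(0,1/2)$. Points with different $l$ are therefore incomparable. For $i\ne i'$, the difference $y^{l,i}-y^{l,i'}$ has a coordinate at least $\delta-\eta>0$ and a coordinate at most $\eta-\delta<0$. Hence $Y(u)$ is a nondegenerate $n$-front with $ks+k$ points, and
$$\kappa(y^{l,i})=\tfrac23+u_{i,l}.$$

For $\lambda$ in the simplex indexed by the $ks$ pairs $(l,i)$, set
$$u_{i,l}(\lambda)=\eta\Big(1-\frac{\lambda_{l,i}}{\|\lambda\|_\infty}\Big).$$
The minimum score on $Y(u(\lambda))$ is always $2/3$, so an $\varepsilon$-KS rule never selects an anchor. Let $C_{l,i}$ be the set of $\lambda$ for which the rule selects $y^{l,i}$. These sets cover the simplex, and they are closed by stability. If $\lambda_{l,i}=0$, then $\kappa(y^{l,i})=2/3+\eta>2/3+\varepsilon$, so $\lambda\notin C_{l,i}$. The KKM lemma gives a $\lambda$ at which all $ks$ points are selected. □

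Theorems 3 and 4 give the second row of Table 1. For larger $\varepsilon$, we combine Theorem 3 with Remark 1 and the choice of $g,q$ in Corollary 1(1). This shows that the optimum remains $\Theta(kn)$ for every $\varepsilon>0$, provided that $k\ge3$ and $n\ge2k$.

## 5 Conclusion

The guarantee of at most two KS solutions has no analogue with three or more objectives, for the KS rule or for any other stable rule that depends only on the front. With three objectives and $n$ variables, stability alone costs about $n$ solutions. Stability within a small tolerance of the KS value costs about $3n$, and stability with exact KS optimality costs exponentially many.

Several questions remain open. For $k\ge4$, we do not know whether $N_k(n)/n$ tends to $k-2$. Our definition of stability compares fronts of equal size. The lower bounds apply a fortiori to stability in the Hausdorff metric, where points may merge. The rule of Theorem 3 also has that stronger property, but we have not proved it for the rule of Theorem 1. Finally, our upper bounds concern the number of solutions and not the time needed to find them. It would be useful to compute such a list for spanning tree or knapsack problems with few calls to an $\epsilon$-constraint solver, as is done in [11] for two objectives.
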